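# LIMITS OF GLOBAL CONVERGENCE IN NETWORKS OF LEARNING AUTOMATA WITH UNEQUAL NOISE VARIANCES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *The Langevin algorithm for networks of learning automata is decentralised, but its proof of global convergence needs all automata to inject noise of one variance. The cost of a relative mismatch δ between the variances is determined for N softmax automata with m actions each. The results concern the invariant measure of the Langevin approximation, as the noise vanishes and then the parameter bound grows. The worst relative loss of reinforcement is of order min{1, δm^(N−1)}, once m^(N−1) exceeds an absolute constant. For fixed m, N ≥ 21 and any unequal variances, there is an environment in which random guessing earns a constant fraction of the optimum while the trained network earns a fraction O(1/(δm^N)).*

## 1 INTRODUCTION:

Phansalkar and Thathachar [PT92] obtain a globally convergent network of learning automata by adding a penalty and a random perturbation to the REINFORCE update. The automata exchange no information and may use different learning parameters. They must, however, share the variance of the perturbation. Separate units with separate noise sources will do so only approximately. This paper determines how far that assumption can be relaxed.

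Non-uniform noise is known to change which state is selected. This is Landauer's blowtorch effect [L88], and its periodic repetition gives a ratchet [B87]. In stochastic optimisation the selected states are described by the theory of Freidlin and Wentzell [FW12]; see [K87, AIMM24]. The closest quantitative results concern log-linear learning, a Markov chain on pure joint actions. For games close to potential games, [COP13] bounds the loss of potential by the size of the perturbation times the number of joint actions. In [BBM17], a small error in evaluating payoffs makes the selected states arbitrarily poor.

Here the reinforcement is common to all automata and their gradient estimates are unbiased. It is shown that a small loss is guaranteed exactly when δ is small compared with $m^{-(N-1)}$. The variances must therefore agree to about $(N-1)\log_2 m$ binary digits. Well beyond this threshold, one miscalibrated automaton can leave the network exponentially worse than it was before learning.

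The examples place a ratchet along a snake-in-the-box code [W05]. The designer of the environment controls only a multilinear function, and the automata may move through arbitrary mixed strategies. The main task is to show that no such motion undoes the ratchet, with estimates that do not deteriorate with N.

## 2 NOTATION:

The network contains N automata in all, each with actions $0,\dots,m-1$. Hamming distance between joint actions is written dist, and joint actions at distance one are *adjacent*.

Let $d(a)\in[0,1]$ be the expected reinforcement under the joint action $a$, averaged over context vectors, and let $d^*=\max d>0$. Every network and environment with reinforcement in $[0,1]$ give such a table. Conversely, every table is realised, with binary reinforcement, by one unit whose output is the joint action.

Automaton $i$ chooses action $j$ with probability $p_{ij}=e^{u_{ij}}/\sum_l e^{u_{il}}$. Let $\pi$ be the resulting product distribution and $f(u)=E_\pi d$. Then

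$$\partial f/\partial u_{ij}=p_{ij}\big(E_\pi[d\mid a_i=j]-f\big),\qquad \sum_j \partial f/\partial u_{ij}=0. \tag{2.1}$$

As in [PT92], a constant $K>0$ and an integer $n\ge1$ are fixed, and

$$h(x)=-K(|x|-L)_+^{2n},\qquad V(u)=f(u)+\sum_{i,j}h(u_{ij}). \tag{2.2}$$

The *box* is $[-L,L]^{Nm}$. Its corner $u^a$ has $u_{ij}=L$ if $j=a_i$ and $u_{ij}=-L$ otherwise. The notation $o(1)$ refers to $L\to\infty$, with the table and the variance ratios fixed.

A *set of modes* is a set of joint actions that can be reached from every joint action by adjacent steps along which $d$ does not decrease. Let $M$ be its least size. Choosing a best action of the last automaton for each choice of the others shows that $M\le m^{N-1}$.

## 3 ALGORITHM AND ANALYSIS:

With reinforcement $r$, chosen actions $a_i$ and learning parameter $b$, the update is

$$u_{ij}\leftarrow u_{ij}+b\,r\,(1\{a_i=j\}-p_{ij})+b\,h'(u_{ij})+\sqrt b\,s_{ij}. \tag{3.1}$$

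The perturbations are independent, bounded and centred. The only change from [PT92] is that $s_{ij}$ has variance $\theta_i\sigma^2$, where

$$\max_i\theta_i=1,\qquad \min_i\theta_i=1-\delta>0.$$

Let $\Theta$ be the diagonal matrix with entry $\theta_i$ on the coordinates of automaton $i$. The Langevin approximation of (3.1), as $b\to0$, is

$$dz=\nabla V(z)\,dt+\sigma\,\Theta^{1/2}dw. \tag{3.2}$$

All results concern the invariant probability measure $\mu$ of (3.2). Define the *efficiency*

$$E_-=\liminf_{L\to\infty}\ \liminf_{\sigma\to0}\ \frac1{d^*}\int f\,d\mu, \tag{3.3}$$

and define $E_+$ in the same way with upper limits. The conclusion of [PT92] gives $E_-=1$ when $\delta=0$.

**Theorem 3.1:** For every table and every $\theta$,

$$1-E_-\le\frac{\delta(M-1)}{1-\delta}\le\frac{\delta\,m^{N-1}}{1-\delta}.$$

**Theorem 3.2:** There are an absolute constant $T_0$ and a constant $c=c(K,n)>0$ with the following property. If $N,m\ge2$, $m^{N-1}\ge T_0$ and $0<\delta<1$, then for some $\theta\in\{1-\delta,1\}^N$ and some table,

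$$1-E_+\ge c\,\min\{1,\delta m^{N-1}\}.$$

**Theorem 3.3:** For each $m\ge2$ there is $c_m=c_m(K,n)>0$ with the following property. For every $N\ge21$ and every $\theta$ with $\delta>0$, there is a table with $d^*=1$ such that

$$f(0)\ge c_m,\qquad E_+\le\frac1{1+c_m\delta m^N}.$$

**Comment:** The first two theorems determine the worst loss up to a constant factor, uniformly in $N$, $m$ and $\delta$. The third applies even if only one variance differs from the rest. The number $f(0)$ is the reinforcement earned by uniformly random actions.

Theorem 3.1 is proved in this section, and the other two in Section 4. A *class* will mean a connected component of $\{\nabla V=0\}$.

**Lemma 3.1:** The number of classes is at most some $r_0$ independent of $L$. Classes are compact, and any two points of a class are joined within it by a path of finite length. Given a set of modes, there is $\zeta=o(1)$ such that every critical point $u$ satisfies $V(u)\ge f(u)-\zeta$ and is joined within $\{V\ge V(u)-\zeta\}$ to $u^a$ for some mode $a$.

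**Proof:** As a function of $(u,L)$, $V$ is definable in the real exponential field, which is o-minimal [W96]. In an o-minimal structure, the members of a definable family have a bounded number of components, and each component is connected by definable paths [vdD98]. These paths have piecewise monotone coordinates, and hence finite length.

At a critical point, $\partial f/\partial u_{ij}=-h'(u_{ij})$. A positive value forces $u_{ij}>L$ and a negative value forces $u_{ij}<-L$. By (2.1), if automaton $i$ has a nonzero value then it has both signs. Its negative values then have $p_{ij}\le e^{-2L}$, so $|h'(u_{ij})|\le me^{-2L}$ for all $j$. Thus critical points lie within $o(1)$ of the box and have penalty $o(1)$.

Move from $u$ to the nearest point of the box, on which $V=f$. In the product of probability simplices, move each automaton in turn linearly to a pure best reply. Then follow adjacent steps linearly to a mode. The expected reinforcement never decreases.

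Mix every probability vector on this path with the uniform vector, giving the latter weight $me^{-2L}$. This changes $f$ by $o(1)$. It also puts each vector in the convex set $\{p:p_j\le e^{2L}p_l\text{ for all }j,l\}$, which is the softmax image of $[-L,L]^m$. The endpoints are restored by segments of length $o(1)$. The path lifts to the box, because softmax has connected fibres there and the continuous section $u_j=\ln p_j-\frac12(\max_l\ln p_l+\min_l\ln p_l)$. ∎

The *action* of an absolutely continuous path $\varphi$ is

$$I(\varphi)=\tfrac14\int(\dot\varphi-\nabla V)^T\Theta^{-1}(\dot\varphi-\nabla V)\,dt .$$

Let $C(x,y)$ be the infimum of the action over paths of any duration from $x$ to $y$. Let $C_0$ be the same cost with $\Theta$ replaced by the identity. Both are locally Lipschitz and satisfy the triangle inequality. Comparison of the integrands and time reversal give

$$C_0\le C\le \frac{C_0}{1-\delta},\qquad C_0(x,y)-C_0(y,x)=V(x)-V(y). \tag{3.4}$$

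In particular, the action of a path is at least any drop of $V$ along it. The costs vanish along the gradient flow, so each point reaches some class at zero cost. They also vanish within a class, by slow motion. Hence $V_i$ and $C(i,j)$ are well defined for classes $i,j$.

Completing the square gives, for all vectors $v,\xi$,

$$\tfrac14(v-\nabla V)^T\Theta^{-1}(v-\nabla V)\ge-\xi\cdot v+G(\xi),\qquad G(\xi)=\xi\cdot\nabla V-\xi^T\Theta\xi, \tag{3.5}$$

with equality at $v=\nabla V-2\Theta\xi$.

A *tree rooted at $x$* is a spanning tree on the classes with all arrows directed towards $x$. Its weight is the sum of $C$ over its arrows. Let $W(x)$ be the least such weight, and call $x$ *stable* if it minimises $W$.

The next lemma is the selection principle of [FW12, Ch. 6]; see [DGL22] for unbounded state spaces. A proof for (3.2) is included for completeness.

**Lemma 3.2:** For fixed $L$, every neighbourhood of the union of the stable classes has $\mu$-measure tending to one as $\sigma\to0$.

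**Proof:** Let $\mathcal A$ be the generator. We have $|\nabla^2V|=O(1+|\nabla V|)$, and $|\nabla V|\to\infty$ at infinity. Thus $\mathcal A(-V)\le O(\sigma^2)-\frac12|\nabla V|^2$ for small $\sigma$. (For $n=1$, Itô's formula still applies, since $\nabla V$ is Lipschitz and the noise is nondegenerate.) So $\mu$ exists, is unique, and satisfies $\int|\nabla V|^2d\mu=O(\sigma^2)$.

Fix $\gamma>0$. Take disjoint bounded open neighbourhoods $O_i$ of the classes, on which the costs to and from $i$ are at most $\gamma$. Their union $O$ has $\mu(O)\to1$. By compactness there is $T$ such that, for all $i,j$, each point of $O_i$ has a path to $j$ of duration $T$ and action at most $C(i,j)+2\gamma$.

Mark times at the Poisson rate $\Lambda(z)=\gamma T^{-1}\sigma^{-2}1_O(z)$. The states at successive marks form a Markov chain with invariant law $\mu(\cdot\mid O)$. It is claimed that its kernel $Q$ satisfies, for small $\sigma$,

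$$-\tfrac{\sigma^2}{2}\ln Q(u,O_j)=C(i,j)+O(\gamma),\qquad u\in O_i,\ j\ne i. \tag{3.6}$$

To bound $Q$ below, extend the above path by resting for one unit of time. The diffusion follows it within any fixed distance with probability at least $e^{-(2I+\gamma)/\sigma^2}$, uniformly in $u$, by the sample path lower bound of [FW12]. Given this, the first mark falls in the last unit of time with probability at least $\frac12e^{-\gamma/\sigma^2}$.

To bound $Q$ above, let $\Phi_0=-\min\{C(i,\cdot),C(i,j)\}$. This is Lipschitz and constant outside a compact set. Short straight paths and the equality case of (3.5) give $G(\nabla\Phi_0)\ge0$ almost everywhere.

Let $\Phi_1$ be a mollification of $\Phi_0$, and put $\Phi=(1-\tau)\Phi_1+\tau V/2$. Concavity of $G$ gives $G(\nabla\Phi)\ge\tau|\nabla V|^2/4-e$, where $e$ tends to zero with the mollification radius. Choose first $\tau>0$ and then that radius small enough. Then $|\Phi-\Phi_0|\le\gamma$ on $O$, and for small $\sigma$ the function $F=e^{-2\Phi/\sigma^2}$ satisfies

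$$\mathcal AF/F=-2\sigma^{-2}G(\nabla\Phi)-\operatorname{tr}(\Theta\nabla^2\Phi)\le\Lambda/2 .$$

Itô's formula for $F(z_t)\exp(-\int_0^t\Lambda)$ gives $QF\le2F$. This proves the other half of (3.6).

Average $Q$ over each $O_i$ with respect to $\mu$. The resulting finite chain has stationary vector proportional to $(\mu(O_i))$. By the Markov chain tree theorem, this vector is proportional to the sum, over trees rooted at $i$, of the products of their transition probabilities. Hence

$$\mu(O_i)\le\exp\{-2(W(i)-\min W-O(r_0\gamma))/\sigma^2\}.$$

Taking $\gamma$ small finishes the proof. ∎

By (3.4), $s(i,j)=V_i-C_0(i,j)$ is symmetric in $i$ and $j$.

**Lemma 3.3:**

i) The classes in a connected component $\Gamma$ of $\{V\ge\ell\}$ are connected to one another by edges $\{i,j\}$ with $i,j\subset\Gamma$ and $s(i,j)\ge\ell$.

ii) Given a set of modes, every class $x$ has a mode $a$ with $C(x,u^a)\le r_0\zeta/(1-\delta)=o(1)$.

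**Proof:** For $i\subset\Gamma$, the sets $\{z\in\Gamma:C_0(z,i)=0\}$ are closed and nonempty, and they cover $\Gamma$. Their intersection graph is therefore connected. If $z$ lies in the sets of both $i$ and $j$, then $C_0(i,j)\le C_0(i,z)=V_i-V(z)\le V_i-\ell$. This proves (i).

Among the classes reachable from $x$ by steps of $C_0$-cost at most $\zeta$, let $y$ maximise $V$. Let $\Gamma$ be the component of $\{V\ge V_y-\zeta\}$ containing $y$. By (i) and induction along edges, every class in $\Gamma$ is reachable and has value at most $V_y$. By Lemma 3.1, $\Gamma$ contains $u^a$ for a mode $a$. This point flows to a class $i\subset\Gamma$, and $C_0(i,u^a)=V_i-V(u^a)\le\zeta$. Thus $C_0(x,u^a)\le r_0\zeta$. ∎

**Proof of Theorem 3.1:** Let $x$ be stable and let $y$ maximise $V$, so that $d^*-o(1)\le V_y\le d^*$. In an optimal tree rooted at $x$, let $w$ be the weight of the path from $y$ to $x$. Reversing this path and using (3.4),

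$$W(x)\le W(y)\le W(x)-w+\frac{w-(V_y-V_x)}{1-\delta}.$$

Consequently

$$V_y-V_x\le\delta w\le\delta W(y). \tag{3.7}$$

The $C_0$-weight of a tree rooted at $y$ is $\sum_{i\ne y}V_i-\sum_{\text{edges}}s$. Let $S(i,j)$ be the supremum of the $\ell$ for which $i$ and $j$ lie in one component of $\{V\ge\ell\}$. By Lemma 3.3(i), classes connected by edges with $S>\ell$ are also connected by edges with $s>\ell$. The greedy algorithm then shows that a maximum spanning tree for $s$ weighs at least as much as one for $S$. So $(1-\delta)W(y)\le\sum_{i\to j}(V_i-S(i,j))$ for any tree rooted at $y$.

Take a set of $M$ modes, and group the classes by the mode assigned in Lemma 3.1. In each group choose a leader of greatest value, with $y$ leading its own group. Direct each other class $i$ to its leader; here $S\ge V_i-\zeta$. Direct the remaining leaders to $y$; here $S\ge-2\zeta$, since $V\ge0$ on the box. This gives

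$$(1-\delta)W(y)\le(M-1)d^*+2r_0\zeta.$$

Now use (3.7), Lemma 3.2 and $f\ge V$. ∎

## 4 EXAMPLES:

A *snake* is a sequence $v_0,\dots,v_T$ of distinct joint actions, two of which are adjacent exactly when they are consecutive. The edge $e_t=\{v_t,v_{t+1}\}$ *belongs* to the automaton whose action changes along it. Consecutive edges belong to different automata.

Call automaton $i$ *hot* if $\theta_i=1$ and *cold* if $\theta_i=1-\delta$. A snake has $k$ *teeth* if edges $D_1,U_1,\dots,D_k,U_k$ are marked, in this order, so that:

i) every $D_j$ belongs to a hot automaton and every $U_j$ to a cold one;

ii) any two marked edges are separated by at least three unmarked edges.

For a constant $R\ge4$ put

$$q=10^{-3}R^{-2},\qquad \varepsilon=q^2\min\{10^{-2},K5^{-2n}\},\qquad\lambda=10^{-4}\varepsilon,$$

$$\rho=\frac1{1+\lambda\delta k},\qquad \eta=\varepsilon\rho,\qquad\Delta=10^{-4}\delta\eta,\qquad P_j=1-j\Delta. \tag{4.1}$$

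Thus $P_k=\rho$. Set $d=0$ off the snake. Along the snake, $d$ starts at $P_0=1$, falls to $P_j-\eta$ across $D_j$, rises to $P_j$ across $U_j$, and is constant across unmarked edges.

**Theorem 4.1:** If $\delta>0$ and

$$d(v)\le R^{\operatorname{dist}(v,v')}d(v')\quad\text{for all }v,v'\text{ on the snake}, \tag{4.2}$$

then $E_+\le\rho$.

**Comment:** Moving forwards along the snake, a hot automaton must descend by $\eta+\Delta$. Moving backwards, a cold automaton must descend by $\eta$. It will be shown that going backwards costs more by every route, so the network settles on the lowest peak.

Say that $e_t$ *dominates* at $u$ if $\pi(e_t)\ge1-q$. The *tube* is the closed set on which some edge dominates. Given a dominating $e_t$, those of $v_{t-1},\dots,v_{t+2}$ that exist are *near*, and the other vertices of the snake are *far*. Let $g$ be the probability under $\pi$ of being off the snake.

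**Lemma 4.1:** Suppose that $e_t$ dominates and $d\le P$ on the near vertices.

i) The far vertices contribute at most $0.004Pg$ to $f$. Hence $f\le P(1-g/2)$.

ii) If $\max_s\pi(e_s)=1-q$, then $g\ge q^2/16$.

**Proof:** Say that an automaton *deviates* if its action agrees with neither $v_t$ nor $v_{t+1}$. Let $o_j$ be the odds that automaton $j$ deviates, and let $X$ count the deviations. The event $X=0$ is $e_t$, so $\Sigma=\sum_j o_j\le\pi(e_t)^{-1}-1\le2q$.

The only snake vertices with $X=1$ are $v_{t-1}$ and $v_{t+2}$, and their total probability is at most $\pi(e_t)\max o_j$. Therefore $g\ge\pi(e_t)(\Sigma-\max o_j)$. Also $\sum_{j<j'}o_jo_{j'}\le\Sigma(\Sigma-\max o_j)$. It follows that, for $l\ge2$,

$$\pi(X=l)\le\pi(e_t)\,\Sigma^{l-2}\sum_{j<j'}o_jo_{j'}\le g(2q)^{l-1}. \tag{4.3}$$

A vertex with $X=l$ is at distance $l$ from $e_t$, so it has $d\le R^lP$. Since $\sum_{l\ge2}R^l(2q)^{l-1}\le0.004$, part (i) follows.

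For (ii), assume $g\le q/4$, as otherwise there is nothing to prove. By (4.3), $\pi(X\ge2)\le g$. So one of $v_{t-1},v_{t+2}$, say the first, has probability at least $q/4$. Maximality of $\pi(e_t)$ gives $\pi(v_{t+1})\ge q/4$. The fourth corner of the square through $v_{t-1},v_t,v_{t+1}$ is off the snake. Its probability is $\pi(v_{t-1})\pi(v_{t+1})/\pi(v_t)\ge q^2/16$. ∎

The next lemma shows that neither the other automata nor the penalty can flatten $V$ in the middle of a rising edge.

**Lemma 4.2:** Let $U_l=e_t$ dominate at $u$, and let $V(u)>P_l-2\eta$. Let $e_t$ belong to automaton $i$, with actions $\alpha$ in $v_t$ and $\alpha'$ in $v_{t+1}$. If $x=p_{i\alpha'}\in[0.2,0.4]$ and $e^{-2L}<\eta/4$, then $|\nabla V(u)|\ge\eta/24$.

**Proof:** Write $P=P_l$. Lemma 4.1 gives $Pg\le4\eta$ and $\sum|h(u_{jj'})|\le2\eta$. Also $f\ge0.99P$ and $0.5\le p_{i\alpha}\le0.8$. Let $e_{t-1}$ belong to automaton $j$, with actions $\beta$ in $v_{t-1}$ and $\beta'$ in $v_t$. Put $y=p_{j\beta}$.

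Suppose first that $yP\ge\eta/4$. Condition on any action of $j$ other than $\beta'$. At most one of the two resulting joint actions with $X=1$ is on the snake, and its conditional probability is at most $0.8$. The conditional probability of $X=l'\ge2$ is at most $(2q)^{l'-1}$. The conditional mean of $d$ is therefore at most $0.804P$. By (2.1),

$$\partial f/\partial u_{j\beta}\le-yP/6,\qquad \partial f/\partial u_{j\beta'}\ge yP/6.$$

Since $y>e^{-2L}$, either $u_{j\beta}\ge-L$ or $u_{j\beta'}\le L$. In the corresponding coordinate the penalty does not oppose the derivative of $f$. Hence $|\nabla V|\ge\eta/24$.

Suppose next that $yP<\eta/4$. Let $Z\ge1-q$ be the probability that all automata except $i$ act as in $v_t$. Then

$$E[d;a_i=\alpha']\ge xZP,\qquad E[d;a_i\ne\alpha']\le(1-x)\big(Z(P-\eta)+yP\big)+0.016\eta .$$

Therefore

$$\partial f/\partial u_{i\alpha'}\ge x(1-x)(Z\eta-yP)-0.016x\eta\ge\eta/10.$$

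If $u_{i\alpha'}>L$, then $u_{i\alpha}>L+\ln1.25$, so $|h(u_{i\alpha})|>K5^{-2n}>2\eta$. This is impossible. Thus $h'(u_{i\alpha'})\ge0$ and $|\nabla V|\ge\eta/10$. ∎

Let $z_0=u^{v_0}$, and for $j\ge1$ let $z_j$ be the corner corresponding to the upper end of $U_j$. These $k+1$ joint actions form a set of modes.

**Lemma 4.3:** For $1\le j\le k$ and $0\le l'<l\le k$,

$$C(z_{j-1},z_j)\le\eta+\Delta+o(1),\qquad C(z_l,z_{l'})\ge\eta+2\Delta-o(1). \tag{4.4}$$

**Proof:** Let $|\cdot|_*$ and $\langle\cdot,\cdot\rangle_*$ be the norm and inner product defined by $\Theta^{-1}$. Traverse a curve at speed $|\nabla V|_*+e$ and let $e\to0$. This bounds the cost between its ends by

$$\tfrac12\int\big(|\nabla V|_*|\dot\varphi|_*-\langle\nabla V,\dot\varphi\rangle_*\big)dt.$$

Apply this to the segment from $u^a$ to $u^{a'}$, where $a,a'$ differ only in automaton $i$. The segment has length $O(L)$, and on it $\pi(\{a,a'\})=1-O(e^{-L})$. Up to an error $O(e^{-L})$, the gradient is parallel to the segment, with the sign of $d(a')-d(a)$. Hence

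$$C(u^a,u^{a'})\le(d(a)-d(a'))_+/\theta_i+o(1).$$

Summing along the snake proves the first inequality.

For the second, define a position on the tube. Let $\chi$ be $0$ on $[0,0.2]$, $1$ on $[0.4,1]$, and linear in between. If $e_t$ dominates, put $\operatorname{pos}(u)=t+\chi(x_t)$, where $x_t$ is the probability that the owner of $e_t$ acts as in $v_{t+1}$. If two edges dominate, they share a vertex $v_t$ of probability at least $1-2q$, and both formulas equal $t$ nearby. So pos is well defined and locally Lipschitz.

Let $U_l=e_t$ and $P=P_l$, and take any path from $z_l$ to $z_{l'}$. If it meets $\{V\le P-2\eta\}$, its action is at least $2\eta-o(1)$, which suffices. Assume that it does not.

The path starts at position $t+1$ and ends at position at most $t-4$. Stop it when it first reaches either position $t-3/2$ or the boundary of the tube. Until then all near vertices have index at least $t-3$, so they have $d\le P$. On the boundary, Lemma 4.1 would give $V\le P(1-q^2/32)\le P-3\eta$. The path therefore stops at position $t-3/2$. There the near vertices all have $d=P-\eta$, so $V\le P-\eta$.

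Put $\omega=\delta/5000$ and define on the tube

$$\psi=\min\{1,(\operatorname{pos}-t)_+\},\qquad\Phi=(1-\omega)V+2\omega\eta\,\psi. \tag{4.5}$$

Along the stopped path $\Phi$ drops by at least $(1+\omega)\eta-o(1)=\eta+2\Delta-o(1)$. Almost everywhere on it, $d\Phi/dt=\xi\cdot\dot\varphi$ with $\xi=(1-\omega)\nabla V+v$. Here $v=2\omega\eta\nabla\psi$ where $0<\psi<1$, and $v=0$ elsewhere.

The vector $v$ is supported on the coordinates of the cold automaton $i$ that owns $e_t$. Where it is nonzero, $|\nabla\psi|\le5\sqrt2\,x_t(1-x_t)\le2$, so Lemma 4.2 gives $|v|\le96\omega|\nabla V|$. Let $\xi_i$ be the block of $\xi$ belonging to $i$. Since $\xi^T\Theta\xi\le|\xi|^2-\delta|\xi_i|^2$,

$$\begin{aligned}G(\xi)&\ge\omega\,\xi\cdot\nabla V-\xi_i\cdot v+\delta|\xi_i|^2\\&\ge\omega\,\xi\cdot\nabla V-\frac{|v|^2}{4\delta}\\&\ge\omega\Big(1-97\omega-\frac{2304}{5000}\Big)|\nabla V|^2\ \ge\ 0.\end{aligned}$$

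By (3.5), the action is at least the drop of $\Phi$. ∎

**Proof of Theorem 4.1:** Let $y_j$ be a class with $C(z_j,y_j)=0$. By Lemma 3.3(ii), $C(y_j,z_{j'})=o(1)$ for some $j'$. For large $L$, (4.4) excludes $j'<j$, and the drop in $V$ excludes $j'>j$. So the $y_j$ are distinct and may replace the $z_j$ in (4.4). Moreover, every class reaches $\mathcal Y=\{y_0,\dots,y_k\}$ at cost $o(1)$.

A class $x'\notin\mathcal Y$ can be removed from a tree rooted in $\mathcal Y$ at extra weight $o(1)$, by the following device from [FW12, Ch. 6]. Choose $y\in\mathcal Y$ with $C(x',y)=o(1)$. If the path from $y$ to the root contains $i\to x'\to i'$, first replace $i\to x'$ by $i\to i'$. Then redirect to $y$ all remaining arrows into $x'$, and delete $x'$ with its outgoing arrow. No cycle arises, and the triangle inequality bounds the change in weight.

Let $x$ be stable, with $C(x,y_j)=o(1)$, and suppose that $j<k$. Take an optimal tree rooted at $x$. Unless $x=y_j$, add $x\to y_j$ and delete the arrow out of $y_j$. Then remove all classes outside $\mathcal Y$. The result is a tree on $\mathcal Y$, rooted at $y_j$, of weight at most $W(x)+o(1)$.

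Its path from $y_{j+1}$ to $y_j$ contains an arrow $y_l\to y_{l'}$ with $l'<l$. Delete this arrow and add $y_j\to y_{j+1}$. This gives a tree rooted at $y_l$, and by (4.4) it saves at least $\Delta-o(1)$. Reattaching the other classes costs $o(1)$. Thus $W(y_l)\le W(x)-\Delta+o(1)$, which contradicts stability for large $L$.

Every stable class therefore reaches $z_k$ at cost $o(1)$. On it, $f\le V+\zeta\le\rho+o(1)$. Lemma 3.2 completes the proof. ∎

It remains to supply snakes with many teeth. Wojciechowski [W05] proved that, for an absolute $c_0>0$ and all $m,N\ge2$, the adjacency graph on $\{0,\dots,m-1\}^N$ has a chordless cycle of length at least $c_0m^{N-1}$. Deleting one vertex leaves a snake.

**Proof of Theorem 3.2:** Take such a snake and consider the pairs of edges $(e_{5s},e_{5s+1})$. Make each automaton hot or cold by a fair coin. Each pair then has one hot and one cold owner with probability $1/2$. Fix an outcome for which at least half of the pairs do.

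Mark one edge in each such pair, alternately hot and cold. For a suitable $T_0$ this makes $k_1\ge\max\{1,c_1m^{N-1}\}$ teeth available, with $c_1>0$ absolute. Take $R=4$ and keep $k=\min\{k_1,\lfloor1/(\lambda\delta)\rfloor\}$ teeth. Then $d\in[1/4,1]$ on the snake, so (4.2) holds. Theorem 4.1 gives $1-E_+\ge\lambda\delta k/2$, as required. ∎

For Theorem 3.3 the reinforcement may have to fall by an exponential factor. Condition (4.2) then requires the end of the snake to be far from most of its length, and a new snake is built for this purpose.

**Proof of Theorem 3.3:** Let $\nu=\lfloor N/3\rfloor$. Split the automata into an *address* block of size $\nu+1$, a *flag* block of size four, and a *work* block of size $N'=N-\nu-5$. Put one hot and one cold automaton in the work block.

*The core.* On the other $N'-2\ge7$ work automata, take a longest snake, with $S$ edges. Then $S\ge7$ and $S\ge c_0m^{N'-3}/2$. At its vertices numbered $0,3,6,\dots$, insert a step that switches the hot or the cold automaton, alternately, between actions 0 and 1. The result is a snake, because consecutive vertices of the original one share exactly one state of these two automata. Call it the *core*. It offers $\lfloor(S+3)/6\rfloor\ge S/8$ teeth.

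*The levels.* For $0\le\kappa\le\nu$, an address has *level* $\kappa$ if its first $\nu$ symbols have the form $0^\kappa w$, where at least a third of the symbols in every nonempty prefix of $w$ are nonzero. The last symbol is free. The following facts hold.

i) Addresses of levels $\kappa$ and $\kappa'$ are at distance at least $|\kappa-\kappa'|/3$.

ii) Each level is connected, as is the union of two consecutive levels. Indeed, the symbols of $w$ can be changed to 1 one at a time, and $0^\kappa1^{\nu-\kappa}$ is adjacent to $0^{\kappa+1}1^{\nu-\kappa-1}$.

iii) Call an address a *codeword* if its symbols sum to zero modulo $m$. Level $\kappa$ has at least $m^{\nu-\kappa}/3$ codewords. For uniform $w$, the prefix condition says that a walk stays nonnegative, the steps being $+2$ with probability at least $1/2$ and $-1$ otherwise. This walk ever reaches $-1$ with probability at most $(\sqrt5-1)/2<2/3$.

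*The snake.* List the codewords that have a level as $A_1,\dots,A_J$, in order of increasing level. They are at mutual distance at least two, and $J\le m^\nu$. Since $N\ge21$, we have $m^{N'-1}\ge J+1$. So there are states $\ell_0,\dots,\ell_J$ of the work block at mutual distance at least two. Concatenate rounds $j=1,\dots,J$ as in Table 1, omitting the last stage of the last round.

| STAGE | FLAG | ADDRESS | WORK BLOCK |
|---|---|---|---|
| 1 | 1000 | $A_j$ | $\ell_{j-1}$ |
| 2 | 1100 | $A_j$ | shortest path from $\ell_{j-1}$ to start of core |
| 3 | 1110 | $A_j$ | start of core |
| 4 | 1111 | $A_j$ | the core |
| 5 | 0111 | $A_j$ | end of core |
| 6 | 0011 | $A_j$ | shortest path from end of core to $\ell_j$ |
| 7 | 0001 | $A_j$ | $\ell_j$ |
| 8 | 0000 | shortest path from $A_j$ to $A_{j+1}$ within their levels | $\ell_j$ |

Table 1

This path is a snake. Each stage of a round is chordless. Vertices with the same flag in different rounds are at distance at least two. Two flags are adjacent only if their stages are cyclically consecutive, and then one of the stages is odd. An odd stage has a single vertex, whose only neighbours on the path with another flag are its predecessor and successor.

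*The teeth.* For an absolute $c_2\in(0,1]$, the cores of level $\kappa$ offer at least $c_2m^{N-8-\kappa}$ teeth, and at least one. Put

$$B=m^4,\qquad k_0=\max\{1,\lfloor c_2m^{N-8}\rfloor\},\qquad R=8B^4.$$

Mark $k_\kappa=\lfloor k_0B^{-\kappa}\rfloor$ teeth in level $\kappa$. This formula gives zero for $\kappa>\nu$. Define $d$ by (4.1).

Let $n_v$ be the number of falling edges after the vertex $v$. Then $d(v)$ lies between $\rho(1+\lambda\delta n_v)/2$ and $\rho(1+\lambda\delta n_v)$. If the address of $v$ has level $\kappa$, then $k_{\kappa+1}\le n_v\le2k_0B^{-\kappa}$, and so

$$\frac{1+k_0B^{-\kappa}}{2B}\le1+n_v\le2(1+k_0B^{-\kappa}).$$

Since $\lambda\delta\le1$, distinct vertices of levels $\kappa,\kappa'$ satisfy

$$\frac{d(v)}{d(v')}\le2\max\Big\{1,\frac{1+n_v}{1+n_{v'}}\Big\}\le8B^{1+|\kappa-\kappa'|}\le R^{\operatorname{dist}(v,v')}. \tag{4.6}$$

Theorem 4.1 therefore applies, with $k\ge k_0\ge c_2m^{N-8}/2$ and with $\lambda$ depending only on $m,K,n$. This is the bound on $E_+$.

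Finally, the snake has at least $c_2m^{N-8}$ vertices of level zero. Comparison with $v_0$ in (4.6) shows that each has $d\ge1/(8B)$. Hence $f(0)\ge c_2m^{-12}/8$. ∎

## 5 CONCLUSIONS:

The equal variance assumption in the Langevin algorithm can be relaxed only by an exponentially small amount. For softmax automata, in the limit (3.3) and for $m^{N-1}\ge T_0$, the worst relative loss is of order $\min\{1,\delta m^{N-1}\}$. For fixed $m$ and any fixed mismatch, training can reduce the reinforcement from a constant to $O(m^{-N})$. Problems with few modes are protected by Theorem 3.1.

The examples are specially constructed tables that depend on the variances. No claim is made about a fixed noise level or a finite run. The exact rate at which the worst efficiency tends to zero as $\delta m^N\to\infty$ remains open.
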